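\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Online VNF Scaling for Multiple Service Chains: Cost-Independent Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A datacenter that runs service chains must decide online how many instances of each virtualized network function (VNF) to keep, and on which servers. Wang et al.\ obtained the competitive ratio $e/(e-1)$ for one chain and $1+\Delta$ for several, where $\Delta$ is the largest ratio of deployment cost to operational cost. We remove the dependence on $\Delta$. In their model, with exact server capacities and any number of chains, we achieve a ratio that depends only on the number $N$ of ways to fill one server. It is independent of all costs and of the number of servers. The ratio is doubly exponential in $N$ with randomization and triply exponential without, and both growth rates are necessary in the worst case. If $N$ is unrestricted, $1+\Delta$ is optimal. Small ratios become possible when the online algorithm has more capacity than the offline optimum. If each server has extra room for one instance of every type, a randomized algorithm without migration achieves $1+\ln(1+\Delta)$, which is optimal to first order as $\Delta\to\infty$. If the capacities are also scaled by $e/(e-1)$, the ratio $e/(e-1)$ holds for any number of chains.
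\end{abstract}

\section{Introduction}

Under network function virtualization, firewalls, intrusion detectors and similar functions run as virtual machines, and traffic passes through them in sequences called service chains. The operator pays an operational cost for every slot in which an instance exists, and a deployment cost whenever an instance is launched on a server. Keeping an idle instance may save a later deployment, but it costs money and occupies space that another chain may need.

Wang, Wu, Le, Liu, Li and Lau \cite{wang} formulated this trade-off as an online problem. For a single chain they fix one placement for the peak load in advance and obtain the ski-rental ratio $e/(e-1)$. Several chains have no common peak, so instances may have to be evicted or moved. For that case they prove the ratio $1+\Delta$, where $\Delta$ is the largest ratio of deployment cost to per-slot operational cost. This bound holds even for an algorithm that rebuilds the datacenter in every slot, and it grows without limit as slots get shorter. We therefore ask:

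\emph{Can multiple service chains be scaled online with a competitive ratio that does not depend on the costs, and what does it take to recover the ratio $e/(e-1)$?}

We obtain the following answers. Here $N$ is the number of \emph{patterns}, that is, multisets of instances that fit on one server, and $k$ is the largest number of instances in a pattern.

\emph{First}, in the unchanged model of \cite{wang}, we give a randomized algorithm with ratio $2^{2^{O(N)}}$ and a deterministic one with ratio $2^{2^{2^{O(N)}}}$ (Theorem~\ref{thm:exact}). So every fixed catalogue of VNF sizes on a fixed server model admits a constant ratio, whatever the costs, the chains and the number of servers. With fewer than $2N$ extra servers, the deterministic ratio falls to $2+4kN$ (Theorem~\ref{thm:few}). We make no efficiency claim for these algorithms.

\emph{Next}, we give a simple randomized algorithm that uses spare capacity and never migrates an instance (Theorem~\ref{thm:spare}). Suppose its servers are $\beta\ge1$ times as large as those of the optimum and have extra room for one instance of each type. Its ratio is at most $1+\ln(1+\Delta)$ already for $\beta=1$, and below $e/(e-1)$ for $\beta\ge e/(e-1)$. These bounds hold for any number of chains, types and resources.

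\emph{Furthermore}, we prove matching lower bounds. With exact capacities, the worst-case ratios are $2^{2^{\Theta(N)}}$ and $2^{2^{2^{\Theta(N)}}}$ (Theorem~\ref{thm:lbN}), and no bound in terms of $\Delta$ alone beats $1+\Delta$ (Theorem~\ref{thm:lbD}). These two results use many chains and resource types. They show that an improvement of \cite{wang} must involve another parameter or spare capacity, as ours do. With spare capacity, our ratio is optimal to first order as $\Delta\to\infty$ and $\beta\to1$ (Theorem~\ref{thm:lbS}).

\section{Related Work}

\subsection{Online Scaling of VNFs}
The single-chain result of \cite{wang} rests on ski rental \cite{karlin}, which Lu \emph{et al.}~\cite{lu} had applied to server provisioning. Jia \emph{et al.}~\cite{jia} scale chains across several datacenters by regularization and rounding, in a model without server packing constraints. Luo and Wu \cite{luo} give a further online algorithm for several chains in one datacenter. For fractional problems, regularization yields ratios that stay bounded as switching costs grow \cite{bcn,shi}, and packing constraints can be included if they may be slightly violated \cite{positive}. We know of no earlier ratio for the integral problem of \cite{wang}, with exact capacities, that is independent of both the costs and the number of servers.

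\subsection{Caching with Rental Costs}
Khare and Young \cite{khare} study a single cache with rent. They intersect a caching solution with a ski-rental solution, and Theorem~\ref{thm:trim} adapts that idea. Alg.~\ref{alg:age} ages idle instances as in Young's Landlord algorithm \cite{landlord}, and uses an exponential retention function like that of Bansal, Buchbinder and Naor \cite{bbn}. What we add is an analysis in which one function pays for rent and for any number of capacity constraints together, so that the two ratios do not add up. Theorem~\ref{thm:lbS} is a batched form of the paging lower bounds \cite{fiat,young91}.

\subsection{Chasing Problems and Integer Programs}
General algorithms for metrical task systems \cite{bls,bcll} apply to VNF scaling, but their guarantees grow with the number of placements, and hence with the number of servers. Convex body chasing \cite{sellke} avoids this growth but produces fractional solutions. We connect the two by a version, for whole paths, of the proximity theorem of Cook \emph{et al.}~\cite{cook}. Its proof eliminates variables in the manner of decision procedures for Presburger arithmetic \cite{oppen}. Theorem~\ref{thm:lbN} borrows repeated squaring and the use of many small moduli from Fischer and Rabin \cite{fr}.

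\section{Problem Model}

\subsection{System Model}
We use the model of \cite{wang}. There are $U$ identical servers with capacity $C_r$ for each resource $r\in[R]$, and $I$ VNF types. An instance of type $i$ uses $c_{ir}\ge0$ units of resource $r$. It uses some resource, and it fits on an empty server. The set of patterns is
\[
P=\Big\{p\in\Z_{\ge0}^I:\ \sum_i c_{ir}p_i\le C_r\ \ \forall r\in[R]\Big\}.
\]
Put $N=|P|$ and $k=\max_{p\in P}|p|_1$. Then $k<N\le\binom{I+k}{k}$.

In slot $t\in[T]$, the traffic rates of the chains determine the number $n_i(t)$ of type-$i$ instances required. The traffic can be routed exactly when these numbers are met \cite[Theorems 1 and 2]{wang}. We assume that each demand vector $n(t)$ fits on the $U$ servers. Our algorithms use nothing else about the chains. Conversely, any demand vector can arise when every type forms a chain of its own.

\subsection{Problem Formulation}
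A \emph{placement} gives each server $u$ a pattern $x_u$. It \emph{serves} $n(t)$ if the totals $x_i=\sum_u x_{ui}$ satisfy $x_i\ge n_i(t)$. Starting from $x(0)=0$, an online algorithm sees $n(t)$ and chooses a placement $x(t)$ that serves it. Its cost is
\begin{equation}\label{eq:cost}
\sum_{t,u,i}\big(\phi_i x_{ui}(t)+\varphi_i[x_{ui}(t)-x_{ui}(t-1)]^+\big),
\end{equation}
where $\phi_i,\varphi_i>0$. Let $\OPT$ be the offline minimum of (\ref{eq:cost}), always on the original $U$ servers. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\OPT$ on every demand sequence fixed in advance. Table~\ref{tb} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{|c|l|}\hline
$U,I,R$ & numbers of servers, VNF types and resources\\\hline
$P,N$ & set of patterns and its size\\\hline
$k$ & most instances that fit on one server\\\hline
$n_i(t)$ & demand for type $i$ in slot $t$\\\hline
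$x_{ui}(t),x_i(t)$ & type-$i$ instances on server $u$, and in total\\\hline
$\phi_i,\varphi_i$ & operational cost and deployment cost\\\hline
$\Delta$ & $\max_i\varphi_i/\phi_i$\\\hline
$\beta$ & capacity factor granted to the online algorithm\\\hline
\end{tabular}
\caption{Notation}\label{tb}
\end{table}

\subsection{Simplifying the Problem}
The \emph{aggregate cost} of a sequence of totals is
\[
\mathbb{A}(x)=\sum_{t,i}\big(\phi_i x_i(t)+\varphi_i[x_i(t)-x_i(t-1)]^+\big).
\]
It never exceeds (\ref{eq:cost}). For integer totals it splits over \emph{copies} $(i,j)$, $j\ge1$. Copy $(i,j)$ is \emph{present} in slot $t$ if $j\le x_i(t)$. It is \emph{busy} if $j\le n_i(t)$, and \emph{idle} otherwise. It costs $\phi_i$ per slot of presence and $\varphi_i$ each time it becomes present.

Our first step is to set operational costs aside.

\begin{theorem}\label{thm:trim}
Let $v(0)$ be any placement, and let $v(t)$, $t\ge1$, be placements chosen online that serve $n(t)$. One can choose online placements $x(t)\le v(t)$ that serve $n(t)$ at total cost at most
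\[
2\,\OPT+\sum_{t,u,i}\varphi_i[v_{ui}(t-1)-v_{ui}(t)]^+ .
\]
\end{theorem}
See Appendix~\ref{app:trim} for the proof.

\section{Online Algorithm for Exact Capacities}

\subsection{Coordinates for Placements}
Number the types so that $\varphi_1\ge\dots\ge\varphi_I$. For a pattern $p\ne0$, let $j(p)$ be the largest type that occurs in it. The \emph{parent} of $p$ is obtained by deleting one instance of that type. This makes $P$ a tree rooted at $0$.

Describe a placement by the numbers $z_p$, $p\neq0$, of servers whose pattern lies in the subtree of $p$. There are $d=N-1$ coordinates. Writing $z_0=U$, define the polytope $K_t\subset\mathbb{R}^d$ by
\begin{align*}
h_p(z):=z_p-\sum_{q\text{ child of }p}z_q&\ge0 &&(p\in P),\\
\sum_{p:\,j(p)=i}z_p&\ge n_i(t)&&(i\in[I]).
\end{align*}
Here $h_p(z)$ counts the servers with pattern $p$, and the second sum equals $\sum_p h_p(z)p_i$. So the integer points of $K_t$ are the placements that serve $n(t)$, up to the order of the servers. All coefficients of the variables lie in $\{0,\pm1\}$.

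Let $\|z\|=\sum_{p\ne0}\varphi_{j(p)}|z_p|$. A \emph{path} is a sequence $z(0)=0,z(1),\dots,z(T)$, and its length is $\len(z)=\sum_t\|z(t)-z(t-1)\|$. It is \emph{feasible} if $z(t)\in K_t$ for all $t\ge1$.

\begin{lemma}\label{lem:tree}
(a) There is a feasible integer path $z^*$ with $\len(z^*)\le4k\,\OPT$.
(b) Given two placements on the same servers, with coordinates $z$ and $z'$, the second can be reordered so that the instances added or removed in passing between them have total $\varphi$-weight at most $\|z-z'\|$.
\end{lemma}
See Appendix~\ref{app:tree} for the proof.

\subsection{Insights from the Offline Problem}
A short fractional path can be found online, but rounding it slot by slot is not enough. A change in a cheap coordinate may alter the rounding of an expensive one, and the weights can be arbitrarily far apart. The next lemma shows that a short integer path nevertheless exists within bounded distance of any short fractional path.

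\begin{lemma}\label{lem:prox}
For each $d$ there are integers $L=2^{O(2^d)}$ and $\Gamma=2^{2^{O(2^d)}}$ with the following property. Take any weighted $\ell_1$ norm on $\mathbb{R}^d$, and any polyhedra $K_t$ given by inequalities $a\cdot z\ge b$ with $a\in\{0,\pm1\}^d$. For every feasible path $y$ and feasible integer path $z$, there is a feasible integer path $z'$ with $|z'(t)-y(t)|_1\le\Gamma$ for all $t$, and
\[
\len(z')\le L\,(\len(y)+\len(z)).
\]
\end{lemma}
Here $|\cdot|_1$ is the unweighted norm. Neither $L$ nor $\Gamma$ depends on the weights or on the right-hand sides. See Appendix~\ref{app:prox} for the proof.

\subsection{Online Algorithm}
We use two known results.
\begin{itemize}
\item[(F1)] In any $d$-dimensional normed space, when convex bodies $K_t$ arrive online, a deterministic algorithm finds a feasible path at most $d$ times as long as the shortest one \cite{sellke}.
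\item[(F2)] Metrical task systems on any $m$-point metric admit the deterministic ratio $2m-1$ \cite{bls} and the randomized ratio $O(\log^2m)$ \cite{bcll}, up to an additive constant. This covers \emph{set chasing}, in which each request is a nonempty set that the algorithm must enter.
\end{itemize}

Let $y$ be the path given by (F1). Interpolate it linearly, and let $\hat y_p(t)$ be the last integer that $y_p$ has visited by time $t$. Then
\begin{equation}\label{eq:hat}
|\hat y(t)-y(t)|_\infty\le1,\qquad \len(\hat y)\le\len(y),
\end{equation}
because $y_p$ travels a full unit for each unit step of $\hat y_p$. By Lemma~\ref{lem:prox}, it suffices to look for an offset from $\hat y$ in the box
\[
\mathcal{O}=\{o\in\Z^d:|o|_\infty\le\Gamma+1\}.
\]
The size of this box depends only on $N$. Alg.~\ref{alg:exact} runs (F2) on $(\mathcal O,\|\cdot\|)$, starting at $0$. The additive constant is removed as described in Appendix~\ref{app:exact}.

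\begin{algorithm}[t]
\small
\caption{Exact Capacities, Slot $t$}\label{alg:exact}
\KwIn{$n(t)$}
\KwOut{$x(t)$}
Obtain $y(t)\in K_t$ from (F1), and update $\hat y(t)$\;
Give the request $\{o\in\mathcal O:\hat y(t)+o\in K_t\}$ to (F2), and obtain $o(t)$\;
By Lemma~\ref{lem:tree}(b), pass from $v(t-1)$ to a placement $v(t)$ with coordinates $\hat y(t)+o(t)$, where $v(0)=0$\;
Choose $x(t)\le v(t)$ by Theorem~\ref{thm:trim}\;
\end{algorithm}

\begin{theorem}\label{thm:exact}
For any service chains, any costs and any number of servers, Alg.~\ref{alg:exact} respects all server capacities. Its randomized version is $2^{2^{O(N)}}$-competitive, and its deterministic version is $2^{2^{2^{O(N)}}}$-competitive.
\end{theorem}

A number of extra servers that does not grow with $U$ makes the search for an offset unnecessary.

\begin{theorem}\label{thm:few}
With $U+2N-1$ servers, a deterministic online algorithm has cost at most $(2+4kN)\OPT$.
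\end{theorem}
Both theorems are proved in Appendix~\ref{app:exact}.

\section{Online Algorithm with Spare Capacity}

\subsection{Deciding the Number of Instances}
Fix finitely many inequalities
\begin{equation}\label{eq:valid}
\sum_i g_{ri}x_i\le G_r,\qquad g_{ri}\ge0,
\end{equation}
that hold for the totals of every placement on the original servers. The algorithm may exceed each right-hand side by a factor $\beta\ge1$. Put
\[
\beta^*=1+\frac{\Delta}{(e-1)(1+\Delta)}<\frac e{e-1}.
\]
For $1\le\beta\le\beta^*$, let $c=c(\beta,\Delta)\ge\beta$ be the solution of
\begin{equation}\label{eq:c}
\beta\Big(1+\frac{c-1}{c\Delta}\Big)\big(1-e^{-c/\beta}\big)=1 .
\end{equation}
For $\beta>\beta^*$ we run the algorithm with $\beta^*$ in place of $\beta$, and set $c(\beta,\Delta)=c(\beta^*,\Delta)=\beta^*$.

Every copy has an \emph{age} $a_{ij}\in[0,1]$, initially $1$. A copy of age $a$ is retained to the extent
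\[
f(a)=\frac{1-e^{c(a-1)/\beta}}{1-e^{-c/\beta}},
\]
which decreases from $1$ to $0$. Let $X_i=\sum_jf(a_{ij})$. An idle copy of age below $1$ is called \emph{active}. In Alg.~\ref{alg:age}, active copies age both with time and under pressure for space. One uniform random number $\theta\in[0,1)$ is drawn at the start.

\begin{algorithm}[t]
\small
\caption{Spare Capacity, Slot $t$}\label{alg:age}
\KwIn{$n(t)$}
\KwOut{the totals $x_i(t)$}
Reset the age of every busy copy to $0$\;
\emph{Rent step:} raise the age of each active copy $(i,j)$ by $\phi_i/\varphi_i$, stopping at $1$\;
\ForEach{inequality $r$ in (\ref{eq:valid})}{
\emph{Capacity step:} while $\sum_ig_{ri}X_i>\beta G_r$, raise the age of each active copy $(i,j)$ continuously at rate $g_{ri}/\varphi_i$\;}
$x_i(t):=\lfloor X_i+\theta\rfloor$ for all $i$\;
\end{algorithm}

\begin{lemma}\label{lem:age}
At the end of each slot, $n_i(t)\le x_i(t)\le\lceil X_i\rceil$ and $\sum_ig_{ri}X_i\le\beta G_r$. Moreover, $\mathbb{E}\,\mathbb{A}(x)\le c(\beta,\Delta)\,\OPT$.
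\end{lemma}
See Appendix~\ref{app:age} for the proof.

\subsection{VNF Placement Schemes}
In both schemes below, a copy stays on its server for as long as it is present.

\emph{Striping.} Put copy $(i,j)$ on server $j\bmod U$. In (\ref{eq:valid}), use $\sum_ic_{ir}x_i\le UC_r$ for $r\in[R]$.

\emph{Dedicated servers.} Let $k_i$ be the number of type-$i$ instances that fit on one server, and let $\gamma=\max_{p\in P}\sum_ip_i/k_i$. Copies of type $i$ with the same value of $\lceil j/k_i\rceil$ share a server, which returns to a common pool when it becomes empty. In (\ref{eq:valid}), use $\sum_ix_i/k_i\le\gamma U$.

\begin{theorem}\label{thm:spare}
Let $\beta\ge1$. For any service chains, Alg.~\ref{alg:age} has expected cost at most $c(\beta,\Delta)\OPT$, without migration, on either
\begin{itemize}
\item[(a)] $U$ servers with capacities $\beta C_r+\sum_ic_{ir}$, or
\item[(b)] fewer than $\beta\gamma U+I$ servers with the original capacities, where $\gamma<2R$.
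\end{itemize}
We have $c(\beta,\Delta)\le1+\ln(1+\Delta)$. For $\beta>1$ we also have
\[
c(\beta,\Delta)\le\max\Big\{\frac e{e-1},\ \beta\ln\frac\beta{\beta-1}\Big\},
\]
and $c(\beta,\Delta)<e/(e-1)$ when $\beta\ge e/(e-1)$.
\end{theorem}
See Appendix~\ref{app:spare} for the proof.

If $R=1$ and every instance size divides the capacity, then $\gamma=1$. This is the case in the experiments of \cite{wang}, which use $1000$ servers with $16$ cores, four types of sizes $2,2,4,8$, and $\Delta\le10$. With three extra servers, the guarantee at $\Delta=10$ improves from $11$ to $c(1,10)<2.81$.

For a single chain no spare capacity is needed. The algorithm only keeps copies that have been busy, so it can use the peak-load placement of \cite{wang} and no inequalities. Its ratio is then $\beta^*$, the value that \cite{khare} obtains for an unbounded cache.

\section{Performance Limits}
We now compare the guarantees with what any online algorithm can achieve. In all instances below, every type forms its own chain.

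\subsection{Exact Capacities}
Let $\rho_{\rm rand}(N)$ be the infimum of all $\rho$ such that every system with at most $N$ patterns has a $\rho$-competitive randomized algorithm. The costs and the numbers of servers and resources are arbitrary. Define $\rho_{\rm det}(N)$ likewise for deterministic algorithms.

\begin{theorem}\label{thm:lbN}
As $N\to\infty$, we have $\rho_{\rm rand}(N)=2^{2^{\Theta(N)}}$ and $\rho_{\rm det}(N)=2^{2^{2^{\Theta(N)}}}$.
\end{theorem}

\begin{theorem}\label{thm:lbD}
For all $\Delta,\epsilon>0$ there is a system with $\varphi_i/\phi_i=\Delta$ for every $i$ in which no randomized algorithm is $(1+\Delta-\epsilon)$-competitive.
\end{theorem}
The proofs are in Appendices~\ref{app:lbN} and~\ref{app:lbD}.

\subsection{Spare Capacity}
Let $\kappa=\min\{\Delta,1/(\beta-1)\}$, with $\kappa=\Delta$ for $\beta=1$. Theorem~\ref{thm:spare} gives the ratio $(1+o(1))\ln\kappa$ as $\kappa\to\infty$.

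\begin{theorem}\label{thm:lbS}
With the capacity of Theorem~\ref{thm:spare}(a) or (b), every randomized algorithm has worst-case ratio at least $(1-o(1))\ln\kappa$ as $\kappa\to\infty$. This holds even with one resource, equal sizes and migration allowed.
\end{theorem}
See Appendix~\ref{app:lbS} for the proof.

\section{Concluding Remarks}
For a fixed catalogue of VNF sizes and a fixed server model, multiple service chains can be scaled with a ratio that is independent of the costs and of the size of the datacenter. With exact capacities this constant can be enormous, because packing constraints can encode arithmetic. Spare capacity removes that obstacle and yields the ratios $1+\ln(1+\Delta)$ and $e/(e-1)$ of Theorem~\ref{thm:spare}. Our exact-capacity lower bounds use many chains and resources. The optimal ratio when both numbers are small remains open.

\appendices

\section{Proof of Theorem \ref{thm:trim}}\label{app:trim}
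Let $m_i(t)$ be the maximum of $n_i(\tau)$ over $t-\lfloor\varphi_i/\phi_i\rfloor\le\tau\le t$, where $n_i(\tau)=0$ for $\tau\le0$. Consider one copy. On a gap of $g$ idle slots between two busy slots, every schedule has aggregate cost at least $\min\{g\phi_i,\varphi_i\}$, and $m$ pays at most twice this. After the last busy slot, $m$ pays at most $\varphi_i$, which is what every schedule pays for the first deployment. Hence $\mathbb A(m)\le2\,\OPT$.

In slot $t$, do the following for each type $i$.
\begin{enumerate}
\item Lower each $x_{ui}$ to $\min\{x_{ui},v_{ui}(t)\}$.
\item Remove instances while the total exceeds $m_i(t)$.
\item Add instances, within $v(t)$, while the total is below $n_i(t)$.
\end{enumerate}
Then $n_i(t)\le x_i(t)\le m_i(t)$, so the operational cost is at most that of $m$.

The number of deployments equals the number of removals plus $x_i(T)$. Step 1 removes at most $\sum_u[v_{ui}(t-1)-v_{ui}(t)]^+$ instances, and step 2 at most $[m_i(t-1)-m_i(t)]^+$. The theorem follows, since $m_i(T)$ plus the total decrease of $m_i$ equals its total increase. \qed

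\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}
(a) Let $z^*$ be the coordinates of an optimal schedule. Suppose a server changes from pattern $p$ to $q$, and let $i$ be the first type in which they differ. The tree path between them has at most $2k$ edges, each for a type $i'\ge i$. So this server changes $z^*$ by at most $2k\varphi_i$ in norm, while it adds or removes an instance of type $i$. The total weight of additions and removals is at most twice the deployment cost. This gives $\len(z^*)\le4k\,\OPT$.

(b) Match old patterns to new ones from the leaves upward, matching as many as possible inside each subtree. Then exactly $|z_p-z'_p|$ matched pairs are separated by the edge above $p$. Crossing that edge adds or removes one instance of type $j(p)$. \qed

\section{Proof of Lemma \ref{lem:prox}}\label{app:prox}
Order the coordinates so that the weights satisfy $w_1\ge\dots\ge w_d$. For integers $D\ge1$, put $L(0,D)=\Gamma(0,D)=1$ and
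\begin{align*}
L(d,D)&=(D+1)\,L(d-1,2D^2),\\
\Gamma(d,D)&=(D+2)\cdot4D^2D!\cdot\Gamma(d-1,2D^2).
\end{align*}

\noindent\textbf{Claim.} \emph{For every path $v$ in $\mathbb R^d$ there is a path $s$ in $\Z^d$ that satisfies (i) and (ii) at all times, and also (iii):}
\begin{itemize}
\item[(i)] \emph{if $a\in\Z^d$, $|a|_\infty\le D$ and $a\cdot s>0$, then $a\cdot(v-s)\ge1$;}
\item[(ii)] $|v-s|_1\le\Gamma(d,D)$;
\item[(iii)] $\len(s)+\len(v)\le L(d,D)\len(v)$.
\end{itemize}

To deduce the lemma, take $D=1$, $v=z-y$ and $z'=z-s$. Let $a\cdot z\ge b$ be an inequality of $K_t$. If $a\cdot s\le0$, then $a\cdot z'\ge a\cdot z\ge b$. Otherwise $a\cdot z'=a\cdot y+a\cdot(v-s)\ge b$ by (i). So $z'$ is feasible. The two bounds hold with $\Gamma=\Gamma(d,1)$ and $L=L(d,1)+1$. The values of $D$ met in the recursion are $2^{2^j-1}$ for $0\le j<d$, which gives the stated sizes.

We prove the claim by induction on $d$, the case $d=0$ being trivial. Note that (i) forces $s(0)=0$. Write $v=(v',v_d)$ and $M=4D^2D!$. Apply the claim to $v'/M$ with the bound $2D^2$, and multiply the result by $M$. This gives a path $s'$ in $M\Z^{d-1}$. With $u=v'-s'$, it satisfies
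\begin{equation}\label{eq:ind}
a'\cdot s'>0\ \Longrightarrow\ a'\cdot u\ge M
\end{equation}
for all integer $a'$ with $|a'|_\infty\le2D^2$. Also $|u|_1\le M\Gamma'$ and $\len(s')+\len(v')\le L'\len(v')$, where $\Gamma'=\Gamma(d-1,2D^2)$ and $L'=L(d-1,2D^2)$.

\emph{The last coordinate.} Let $\ell$ range over the vectors $a'/q$ with $a'\in\Z^{d-1}$, $|a'|_\infty\le D$ and $q\in[D]$. At each time put
\begin{gather*}
\mu_\ell=\ell\cdot s'\in\Z,\qquad \nu_\ell=v_d-\ell\cdot u,\\
J_\ell=\big[\min\{\mu_\ell,\nu_\ell+2\},\ \max\{\mu_\ell,\nu_\ell-2\}\big].
\end{gather*}
Any two intervals $J_\ell,J_h$ meet. If $\mu_\ell=\mu_h$, both contain this value. Suppose $\mu_\ell<\mu_h$. Multiplying $h-\ell$ by the two denominators gives an integer vector with entries at most $2D^2$ in absolute value. So (\ref{eq:ind}) yields $\nu_\ell-\nu_h=(h-\ell)\cdot u\ge M/D^2\ge4$. Therefore
\begin{gather*}
\min J_\ell\le\mu_\ell<\mu_h\le\max J_h,\\
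\min J_h\le\nu_h+2\le\nu_\ell-2\le\max J_\ell .
\end{gather*}
It follows that $\bigcap_\ell J_\ell$ is nonempty. Let $\sigma$ be its point nearest to $v_d$.

Set $s_d=\lfloor\sigma+\theta\rfloor$, with the same $\theta\in[0,1)$ at all times. For uniform $\theta$, the expected total variation of $s_d$ equals that of $\sigma$. Fix a $\theta$ for which it is no larger, and let $s=(s',s_d)$.

\emph{Property (i).} Let $a=(a',a_d)$. If $a_d=0$, use (\ref{eq:ind}). Otherwise take $\ell=-a'/a_d$, so that
\[
a\cdot s=a_d(s_d-\mu_\ell),\qquad a\cdot(v-s)=a_d(\nu_\ell-s_d).
\]
Suppose $a_d>0$ and $s_d>\mu_\ell$. As $\mu_\ell$ is an integer, $\sigma>\mu_\ell$. Then $\sigma\in J_\ell$ gives $\sigma\le\nu_\ell-2$, so $\nu_\ell-s_d\ge1$. If $a_d<0$ and $s_d<\mu_\ell$, then in the same way $\sigma<\mu_\ell$, so $\sigma\ge\nu_\ell+2$ and $s_d-\nu_\ell\ge1$.

\emph{Property (ii).} Each $J_\ell$ comes within $2$ of $\nu_\ell$, and hence within $2+D|u|_1$ of $v_d$. The distance to a nonempty intersection of intervals is the largest of the distances to them. So $|v_d-s_d|\le3+D|u|_1$, and
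\[
|v-s|_1\le3+(D+1)M\Gamma'\le(D+2)M\Gamma'.
\]

\emph{Property (iii).} The number $\sigma$ is a fixed composition of minima and maxima of $v_d$, the $\mu_\ell$ and the $\nu_\ell\pm2$. Writing $\delta$ for the change in one step, we get
\[
|\delta\sigma|\le|\delta v_d|+D\big(|\delta v'|_1+|\delta s'|_1\big).
\]
Multiply by $w_d$, the smallest weight, and sum over time. This gives
\begin{align*}
\len(s)+\len(v)\le{}&(D+1)\big(\len(s')+\len(v')\big)\\&+2w_d\textstyle\sum_t|\delta v_d|,
\end{align*}
which is at most $(D+1)L'\len(v)$. \qed

\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:few}}\label{app:exact}
\emph{The additive constant in (F2).} Let $\mathcal B$ be a set chasing algorithm on $\mathcal O$ with ratio $\rho_0$, up to an additive constant. Write $\mathcal B(\tau)$ for its expected cost on a sequence $\tau$, and $\mathrm{opt}(\tau)$ for the optimum. Let $\epsilon$ be the smallest positive distance in $\mathcal O$. Among the sequences that end with the request $\{0\}$, choose $\tau_0$ for which $\mathcal B-\rho_0\,\mathrm{opt}$ is within $\epsilon$ of its finite supremum.

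The modified algorithm stays at $0$ until a request excludes $0$. It serves the remaining sequence $\tau$ as $\mathcal B$ would after $\tau_0$. We have $\mathrm{opt}(\tau_0\tau\{0\})\le\mathrm{opt}(\tau_0)+2\,\mathrm{opt}(\tau)$. So the expected cost is at most
\[
\mathcal B(\tau_0\tau\{0\})-\mathcal B(\tau_0)\le2\rho_0\,\mathrm{opt}(\tau)+\epsilon .
\]
Since $\mathrm{opt}(\tau)\ge\epsilon$, the ratio is $\rho=2\rho_0+1$ with no additive constant.

\emph{Theorem \ref{thm:exact}.} By (F1), $\len(y)\le d\,\len(z^*)$. Apply Lemma~\ref{lem:prox} to $y$ and $z^*$. By (\ref{eq:hat}), the path $z'-\hat y$ stays in $\mathcal O$. It satisfies every request of Alg.~\ref{alg:exact}, so these requests are nonempty. Its length is at most $(L+1)(d+1)\len(z^*)$. The requests do not depend on the random choices, because $y$ is deterministic. Hence
\[
\mathbb E\,\len(\hat y+o)\le\big(d+\rho(L+1)(d+1)\big)\len(z^*).
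\]
Each $\hat y(t)+o(t)$ is an integer point of $K_t$, so all placements are feasible. By Lemma~\ref{lem:tree} and Theorem~\ref{thm:trim}, the ratio is at most
\[
2+4k\big(d+\rho(L+1)(d+1)\big).
\]
Here $k,d<N$ and $|\mathcal O|=(2\Gamma+3)^d$. Substituting $\rho=O(\log^2|\mathcal O|)$ or $\rho=O(|\mathcal O|)$ gives the two bounds. \qed

\emph{Theorem \ref{thm:few}.} Let $e_p$ be one plus the number of children of $p$, so that $\sum_pe_p=2N-1$. By (\ref{eq:hat}),
\[
h_p(\hat y(t))+e_p\ge h_p(y(t))\ge0 .
\]
For $t\ge0$, let $v(t)$ have $h_p(\hat y(t))+e_p$ servers of pattern $p$. It uses $U+2N-1$ servers. For $t\ge1$ it serves $n(t)$, because $y(t)\in K_t$. Its coordinates differ from $\hat y(t)$ by a constant vector. By Lemma~\ref{lem:tree}, the servers can be ordered so that all removals together have weight at most $\len(\hat y)\le4kd\,\OPT$. Now apply Theorem~\ref{thm:trim}, whose proof does not depend on the number of servers in $v$. \qed

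\section{Proof of Lemma \ref{lem:age}}\label{app:age}
We may assume $\beta\le\beta^*$. The left side of (\ref{eq:c}) increases with $c\ge1$ and tends to $\beta(1+1/\Delta)>1$. At $c=\beta$ it equals $(\beta+(\beta-1)/\Delta)(1-1/e)$. This is at most $1$, with equality at $\beta=\beta^*$. So $c\ge\beta$ is well defined. With $\eta=(c-1)/\Delta$, equation (\ref{eq:c}) gives
\begin{equation}\label{eq:ode}
-f'=c+\eta-\frac c\beta f,\qquad\text{and so}\quad f-f'\le c+\eta .
\end{equation}

\emph{Feasibility and rounding.} Each capacity step ends, because the busy copies alone satisfy (\ref{eq:valid}). Later steps in the slot only decrease $X$. Also $X_i\ge n_i(t)$. This proves the first two assertions. Rounding with the common threshold $\theta$ preserves, in expectation, both $X_i$ and its positive increments. Hence $\mathbb E\,\mathbb A(x)=\mathbb A(X)$.

Append slots of zero demand until all ages equal $1$. This leaves $\OPT$ unchanged and does not lower $\mathbb A(X)$. We may now charge deployments when $f(a_{ij})$ decreases, at $\varphi_i$ per unit.

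\emph{Work.} Raising the age of a type-$i$ copy by $da$ is $\varphi_i\,da$ units of \emph{work}, and is charged $-f'(a)$ per unit of work. Fix an optimal schedule. The words present and absent now refer to it, and it moves first in each slot. Let $O^*$ and $D^*$ be the operational and deployment parts of its aggregate cost, and put $B=\sum_{t,i}\phi_in_i(t)$. We use three bounds.
\begin{enumerate}
\item The total work is at most $\Delta B$. It equals the total decrease of $\sum\varphi_ia_{ij}$ through resets, which is at most $\sum_{t,i}\varphi_in_i(t)$.
\item The work on absent copies is at most $D^*$. Indeed, the nonnegative quantity $\sum_{\rm absent}\varphi_i(1-a_{ij})$ starts at $0$ and falls by this work. Resets do not affect it, as busy copies are present. It rises only when the optimum removes a copy, and then by at most $\varphi_i$.
\item The work on present copies in rent steps is at most $O^*-B$. Such a copy is idle and receives at most $\phi_i$ units in that step.
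\end{enumerate}

\emph{Rent steps.} An active copy either reaches age $1$ or receives exactly $\phi_i$ units of work. Since $f$ decreases, in both cases its operational cost in the slot is at most the integral of $f$ over this work. By (\ref{eq:ode}), the operational cost and the charge together are at most $c+\eta$ per unit of work.

\emph{Capacity steps.} During the step for $r$, let $g^+$ and $g^-$ be the sums of $g_{ri}$ over the present and the absent active copies. These are the rates of work on the two groups. Let $b=\sum_ig_{ri}n_i(t)$. The optimum satisfies $b+g^+\le G_r$, so
\[
\sum_{\rm active}g_{ri}f(a_{ij})\ge\beta G_r-b\ge\beta g^+ .
\]
By (\ref{eq:ode}), the charge accrues at a rate of at most
\[
(c+\eta)(g^++g^-)-cg^+=cg^-+\eta(g^++g^-).
\]

Adding the operational cost $B$ of busy copies, and using the three bounds, we get
\[
\mathbb A(X)\le B+c(D^*+O^*-B)+\eta\Delta B=c(D^*+O^*).
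\]
This is at most $c\,\OPT$. \qed

\section{Proof of Theorem \ref{thm:spare}}\label{app:spare}
A copy is deployed only when it becomes present. So the cost is at most $\mathbb A(x)$, and Lemma~\ref{lem:age} gives the ratio.

Under striping, a server holds at most $\lceil X_i/U\rceil\le X_i/U+1$ instances of type $i$. Its load on resource $r$ is therefore at most $\beta C_r+\sum_ic_{ir}$. With dedicated servers, perform removals before additions. The number of servers in use is at most $\sum_i\lceil X_i/k_i\rceil<\beta\gamma U+I$. Since $k_i+1$ instances do not fit on a server, $1/k_i\le2/(k_i+1)<2\sum_rc_{ir}/C_r$. Hence $\gamma<2R$.

The left side of (\ref{eq:c}) increases with $\beta$, so $c(\beta,\Delta)\le c(1,\Delta)$. For $\beta=1$ the equation reads $(c-1)(e^c-1)/c=\Delta$. As $(e^x-1)/x$ increases, this implies $e^{c-1}-1\le\Delta$, that is, $c\le1+\ln(1+\Delta)$. For $1<\beta\le\beta^*$, equation (\ref{eq:c}) gives $\beta(1-e^{-c/\beta})\le1$, that is, $c\le\beta\ln\frac\beta{\beta-1}$. For $\beta\ge\beta^*$ we have $c=\beta^*<e/(e-1)$. \qed

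\section{Proof of Theorem \ref{thm:lbN}}\label{app:lbN}
The upper bounds are Theorem~\ref{thm:exact}. For the lower bounds we use the \emph{evasion game} on the points $0,\dots,M-1$ of the line. Each request names a point that the player must not occupy, and the player pays for movement. This is the $(M-1)$-server problem on $M$ points. Even with an additive constant, its deterministic ratio is at least $M-1$ \cite{mms} and its randomized ratio is $\Omega(\log M)$ \cite{bcr}.

Any family of sets of types that contains all singletons and is closed under taking subsets is the pattern set of some system. Give each type a private resource of capacity $1$, of which it uses one unit. For each minimal excluded set $E$, add a resource of capacity $|E|-1$, of which each type in $E$ uses one unit.

\emph{Step 1: encoding integer variables.} Take variables $z_\xi\in\{0,\dots,H_\xi\}$ with weights $w_\xi\le1$. Take also a set $\mathcal F$ of nonzero linear forms with coefficients in $\{0,\pm1\}$, closed under negation.

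For each $\xi$, create an \emph{anchor} type with constant demand $2H_\xi$. Create also two \emph{marker} types, each with constant demand $H_\xi$ and deployment cost $w_\xi$. For each $a\in\mathcal F$, create a \emph{probe} type. Let $U=\sum_\xi2H_\xi$. The patterns are the subsets of the sets that consist, for some $\xi$, of
\begin{itemize}
\item the anchor of $\xi$ and a set $S$ of its markers,
\item all probes $a$ with $a_\xi=1$, if $|S|=0$, and
\item all probes $a$ with $a_\xi=-1$, if $|S|\le1$.
\end{itemize}
In any placement that meets the demands, each server holds exactly one anchor, and exactly $2H_\xi$ servers hold that of $\xi$.

We may assume that an algorithm runs exactly $H_\xi$ instances of each marker. Otherwise, designate $H_\xi$ of its instances, and pass a designation on only when its instance is removed. Each instance is designated at most once, so running only the designated ones costs no more.

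Let $z_\xi$ be the number of servers with both markers of $\xi$. Among the servers with its anchor, $z_\xi$ have no marker and $2H_\xi-z_\xi$ have at most one. The room for probe $a$ is thus
\[
a\cdot z+\sum_{\xi:\,a_\xi=-1}2H_\xi,
\]
and different probes do not compete. So the probe demands of a slot can express exactly any system of inequalities $a\cdot z\ge b$, with $a\in\mathcal F$ and $b\in\Z$, that is satisfiable within the ranges. We call such a system a \emph{request}. Changing $z_\xi$ by $\delta$ takes at least $|\delta|$ marker deployments, and that many suffice.

\emph{Step 2: tests.} Fix $J\ge3$. Let $Q_0=1$, $Q_j=Q_{j-1}^2+Q_{j-1}$ and $M=\mathrm{lcm}(1,\dots,Q_J)$. Then $Q_J\ge2^{2^{J-1}}$, and $M\ge2^{Q_J}$ by \cite{nair}.

The variables are arranged in levels. Each level $j\in[J]$ has four variables $A_j,B_j,E_j,F_j$. Level $J+1$ has $X,Y$, level $J+2$ has $W$, and level $J+3$ has $Z$. The variable $Z$ has range $\{0,\dots,M-1\}$ and weight $1$. The variables of level $j\le J+2$ have range $\{0,\dots,H\}$ and weight $w_j$, the reciprocal of an integer. Both $H$ and the $w_j$ are chosen below.

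A \emph{test of level $j$} is a sequence of requests that checks a statement about variables of level $j+1$. It consists of $1/w_j$ identical rounds.
\begin{itemize}
\item $\mathrm{Mul}_j(V,V',q)$ has level $j\in[J]$. It checks $V=qV'$, where $V,V'$ are distinct variables and $0\le q\le Q_j$. Write $q=q_1Q_{j-1}+q_0$ with $0\le q_0,q_1\le Q_{j-1}$. A round consists of the requests $A_j=V'$ and $V=E_j+F_j$, followed by
\begin{gather*}
\mathrm{Mul}_{j-1}(B_j,A_j,Q_{j-1}),\\
\mathrm{Mul}_{j-1}(E_j,B_j,q_1),\quad \mathrm{Mul}_{j-1}(F_j,A_j,q_0).
\end{gather*}
Here $\mathrm{Mul}_0(V,V',q)$, with $q\in\{0,1\}$, is the single request $V=qV'$.
\item $\mathrm{Div}(q)$ has level $J+1$ and checks that $q$ divides $W$. A round is the request $X=W$, followed by $\mathrm{Mul}_J(X,Y,q)$.
\item $\mathrm{Avoid}(h)$ has level $J+2$ and checks $Z\ne h$. A round is the request $h+1\le Z+W\le h+M-1$, followed by $\mathrm{Div}(1),\dots,\mathrm{Div}(Q_J)$.
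\end{itemize}
Each request is satisfiable. It has coefficients in $\{0,\pm1\}$ and involves at most two adjacent levels. So every variable occurs in $O(1)$ forms, and the system has $O(J)$ patterns.

A test's statement is true if and only if the variables of the test's level have nonnegative integer values that make all requests and statements of a round true. For Mul and Div this is immediate. For Avoid, take $W=0$ if $Z>h$, and $W=M$ if $Z<h$. If $Z=h$, then $0<W<M$, so some $q\le Q_J$ does not divide $W$. Starting from all pairs $Z\ne h$ and descending through the levels, only finitely many such witness values arise, and they do not depend on the weights. Let $H\ge M$ bound them.

\emph{Step 3: a false statement costs at least $1$.} Suppose the statement of a level-$j$ test is false just before the test, and no variable of a higher level moves during it. We show by induction on $j$ that the algorithm pays at least $1$ during the test. If a level-$j$ variable moves in every round, the cost is at least $w_j\cdot(1/w_j)=1$. Otherwise, in some round all variables of level at least $j$ are fixed. The round's own requests hold, so one of its tests of level $j-1$ has a false statement. This is impossible for $j=1$, and for $j>1$ the induction hypothesis applies.

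In particular, if $Z=h$ just before $\mathrm{Avoid}(h)$, the algorithm pays at least $1$ during that test, whether or not it moves $Z$.

\emph{Step 4: choosing the costs.} Fix an integer $m$. Translate an evasion sequence $\tau$ of length at most $m$ into one slot without probe demands, followed by the tests $\mathrm{Avoid}(h)$ for its requests $h$.

Offline, let $Z$ follow an optimal evader, and set the level-$j$ variables to their witness values at the start of each level-$j$ test. Setting them costs at most $4Hw_j$ per test. The number of level-$j$ tests is bounded in terms of $m$, $J$ and the weights of higher levels. So we can choose $w_{J+2},\dots,w_1$, in this order, to make all these costs total at most $1$. The number of slots is then bounded. Choose all operational costs, and the deployment costs of anchors and probes, so small that they also total at most $1$. Including the initial markers,
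\[
\OPT\le\mathrm{opt}(\tau)+b,\qquad b=2H(4J+4)+2 .
\]
Note that $b$ does not depend on $m$.

\emph{Step 5: the reduction.} Suppose the system has a $\rho$-competitive algorithm for every choice of costs. Build an evader that moves to the algorithm's value of $Z$ after the first slot and after each Avoid test. When its point is requested, it steps to a neighbor and back. By Step 3, its cost is at most $M$ plus three times the algorithm's cost. Its expected cost is therefore at most $3\rho\,\mathrm{opt}(\tau)+3\rho b+M$ on all sequences of length at most $m$.

On each finite sequence the evader has finitely many possible behaviors. So along a subsequence of values $m\to\infty$, its distributions converge on all finite sequences. The limit is an online evader with the same guarantee for all lengths, and it is deterministic if the given algorithms are. Thus $\rho=\Omega(\log M)$, and $\rho\ge(M-1)/3$ in the deterministic case. Since $\log_2M\ge2^{2^{J-1}}$ and there are $O(J)$ patterns, the theorem follows. \qed

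\section{Proof of Theorem \ref{thm:lbD}}\label{app:lbD}
Let $T=U\ge2$ and $Q=U^T$. There is one \emph{heavy} type for each of the $m=U^Q$ points $\xi\in[U]^Q$, with demand $1$, $\phi=1$ and $\varphi=\Delta$. There is one \emph{light} type for each nonempty $B\subseteq[Q]$, with $\phi=\delta$ and $\varphi=\delta\Delta$. A \emph{slice in direction $a$} is a set $\{\xi:\xi_a=j\}$. The patterns are the subsets of the sets formed by a light type $B$ and a slice whose direction lies in $B$. They can be realized as in Appendix~\ref{app:lbN}.

Let $B_0=[Q]$, and let $B_t$ be a uniformly random subset of $B_{t-1}$ of size $U^{T-t}$. Slot $t$ demands $U$ instances of $B_t$ and no other light type. Every server then holds $B_t$, so its heavy instances lie in one slice with direction in $B_t$. These $U$ slices have size $m/U$ and cover all points, so they are disjoint. Slices in different directions meet, so all have the same direction $a_t\in B_t$.

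For $t\ge2$, we have $a_{t-1}\notin B_t$ with probability $1-1/U$. In that case each server keeps only $m/U^2$ heavy instances, and $m(1-1/U)$ are deployed anew. The expected cost of any online algorithm is therefore at least
\[
mT\big(1+\Delta(1-1/U)^2\big).
\]
Using the direction in $B_T$ throughout costs at most $m(T+\Delta)+TU\delta(1+\Delta)$. Take $U$ large and then $\delta$ small. \qed

\section{Proof of Theorem \ref{thm:lbS}}\label{app:lbS}
Let $\kappa$ be large, $\epsilon=1/\ln\kappa$ and $m=\lfloor\epsilon^3\kappa\rfloor$. Take $m$ types of size $1$, with $\varphi_i=1$ and $\phi_i=1/\Delta$. Take $(m-1)h$ servers of capacity $h$, and put $H=h^2$. With either kind of spare capacity, the algorithm holds at most $\beta(m-1)H+m^2h$ instances. For large $h$ this is at most $(m-1+\epsilon)H$.

A phase uses sets $[m]=S_0\supset S_1\supset\dots\supset S_\lambda$ with $|S_\lambda|=1$. With $s_l=|S_{l-1}|$, the set $S_l$ arises by deleting $\delta_l=\max\{1,\lfloor\epsilon s_l\rfloor\}$ uniformly random elements. Since $\delta_l\ge\epsilon s_l/2$, we have $\lambda\le2\epsilon^{-1}\ln m$. Slot $l$ demands $H$ instances of each type outside $S_l$, and none of the other types.

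Just before slot $l$, every type outside $S_{l-1}$ has at least $H$ instances. Hence $\sum_{i\in S_{l-1}}[H-x_i]^+\ge(1-\epsilon)H$, and the expected deployment cost in slot $l$ is at least $(1-\epsilon)H\delta_l/s_l$. As $s_l-\delta_l+1\ge(1-\epsilon)s_l$,
\[
\sum_l\frac{\delta_l}{s_l}\ge(1-\epsilon)\sum_{j=2}^m\frac1j\ge(1-\epsilon)(\ln m-1).
\]

Offline, keep $H$ instances of each type outside $S_\lambda$ during the whole phase. Apart from the initial deployment, this costs at most $H+\lambda mH/\Delta\le(1+2\epsilon)H$ per phase. Over many independent phases, the ratio is therefore at least
\[
\frac{(1-\epsilon)^2(\ln m-1)}{1+2\epsilon}=(1-o(1))\ln\kappa .
\]
This completes the proof. \qed

\end{document}
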